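# Prediction-Powered Linear Regression When the Accurate Stratum Is Unknown

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how much a black-box predictor can help a well-specified linear regression when it is accurate only on an unknown part of the covariate space. The starting point is the manuscript [1]. It analyzes prediction-powered inference (PPI) with $n$ labeled and $N$ unlabeled points in dimension $d$, and proposes relying on the predictor in the strata where it is accurate.

In that model the noise $\varepsilon$ is uncorrelated with the prediction error $r(X)$, so $\mathbb E(\varepsilon-\lambda r)^2=\mathbb E\varepsilon^2+\lambda^2\mathbb Er^2$, and likewise in every stratum defined by $X$. No tuning of $\lambda$ therefore brings the bounds of [1] below the least squares rate $\sigma^2d/n$. This leaves open whether a locally accurate predictor can beat that rate, and what happens when nobody supplies the strata.

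We assume that the predictor is within $t$ of the regression function on some set of probability $\alpha$. Here $\alpha$ is any fixed constant, such as $0.01$. The set is unknown, and off it the predictor is arbitrary. Up to logarithms and constants depending on $\alpha$, we prove three things.

**The predictor lowers the effective dimension.** For every unknown centered log-concave design, a polynomial-time estimator has squared error

$$
t^2+\frac{\sigma^2d_{\rm eff}}n,\qquad 
d_{\rm eff}=\begin{cases}d\,(d/N)^{1/(k-2)},& d\lesssim N\ll d^{k/2},\\ 1,&N\gtrsim \max(d,d^{k/2}),\end{cases}
$$

provided $n\gtrsim d_{\rm eff}$. The integer $k$ depends only on $\alpha$. Thus $d^{1+\gamma}$ predictions, for any $\gamma>0$, give a polynomial saving in labels when $t$ is small.

**For Gaussian designs, a low-degree lower bound matches this curve.** Outside a countable set of values of $\alpha$, we characterize $k$ exactly, and we show that $k\asymp\alpha^{-2}$. For $d_{\rm eff}\lesssim n\le N$, no polynomial estimator of polylogarithmic degree improves on the first branch. In particular, the jump from $\sqrt d$ to $1$ cannot occur earlier for such estimators. This is a standard form of evidence for computational hardness, but it does not cover every efficient algorithm.

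**The benefit of knowing the stratum is computational.** If the accurate stratum is supplied, or if computation is unlimited, then $d_{\rm eff}=1$ as soon as $N\gtrsim d$.

## 2 Related Work

PPI, its tuned version and its stratified version are due to [2–4]. Unlabeled data in well-specified linear models are studied in [5], and regression assisted by a pretrained predictor in [6, 7].

Treating predictions as untrusted responses places our problem in semi-verified learning [8]. List-decodable regression [9, 10] handles Gaussian designs with $d^{\mathrm{poly}(1/\alpha)}$ samples, and [11] gives a statistical query lower bound of that form. Those algorithms also tolerate corrupted covariates, which do not arise here. In that approach, labels only select from a finished list. Here they guide the search, which gives gains at much smaller $N$. Computational thresholds for heteroskedastic noise are studied in [12]; our prediction errors can instead be any function of $X$.

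The endpoint $d^{k/2}$, and the conditional moments that define $k$, come from the generative exponent of single-index models [13]. Weak side information is known to help in tensor PCA [14], and labeled and unlabeled data interact computationally in sparse classification [15]. To our knowledge, the tradeoff above and its matching lower bound are new.

The estimator borrows slicing from [16], iterative subspace search from [17], and adjusted moment polynomials for Poincaré measures from [18]. The lower bound extends the cumulant method of [19] to a model that is not signal plus Gaussian noise. It uses conditional cumulants as in [20].

## 3 Preliminaries

We observe $(X_i,Y_i,f(X_i))_{i\le n}$ and $(\tilde X_i,f(\tilde X_i))_{i\le N}$, where

$$
Y=X^\top\theta^*+\varepsilon,\qquad r(X):=f(X)-X^\top\theta^*.
$$

The predictor $f$ is fixed and is seen only through these values. Write $\Sigma=\mathbb EXX^\top$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Unmarked norms are Euclidean or operator norms. Let $h_i$ be the orthonormal Hermite polynomials for $\gamma=N(0,1)$.

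**The exponent.** Let $\mathcal M$ be either $\mathcal G=\{\gamma\}$ or the class $\mathcal L$ of log-concave laws on $\mathbb R$ with mean zero and variance one. Define

$$
\alpha_j(\mathcal M):=\sup\big\{\mathbb P(F=Z):\ \mathrm{law}(Z)\in\mathcal M,\ \ \mathbb E[Z^i\mid F]=\mathbb EZ^i\ \text{ for }1\le i\le j\big\}.
$$

This is how often a prediction can be exactly right while revealing nothing through $j$ conditional moments. The sequence is nonincreasing, and $\alpha_0=1$.

**Lemma 1.** *We have $\alpha_j(\mathcal M)\to0$. If $\alpha>\alpha_k(\mathcal M)$, there are $\tau,c>0$ with the following property. Whenever $\mathrm{law}(Z)\in\mathcal M$ and $\mathbb P(|R-Z|\le\tau)\ge\alpha$,*

$$
|\mathrm{Cov}(Z^i,\mathbf 1\{R\le y\})|\ge c\quad\text{for some }i\le k,\ y\in\mathbb R .
$$

*Proof.* Both classes are weakly compact and have uniformly exponential tails. If the second claim fails, take counterexamples with $\tau,c\to0$ and a weak limit on $\mathbb R\times[-\infty,\infty]$. The portmanteau theorem gives $\mathbb P(R=Z)\ge\alpha$. By uniform integrability, the limiting covariances vanish for a dense set of $y$. Hence $\mathbb E[Z^i\mid R]=\mathbb EZ^i$ for $i\le k$. Replacing infinite values of $R$ by zero contradicts $\alpha>\alpha_k$.

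If $\inf_j\alpha_j>0$, the same argument gives a limit with $\mathbb P(R=Z)>0$ in which all conditional moments are constant. A law with exponential tails is determined by its moments, so $Z$ is independent of $R$. This is impossible because $Z$ has no atoms. $\square$

**Three standard facts.**

**(F1)** If $X$ is centered and log-concave, then $\mathrm{Var}\,g(X)\le C\log(2d)\|\Sigma\|\,\mathbb E\|\nabla g(X)\|^2$ for smooth $g$ [21].

**(F2)** A polynomial $P$ of degree at most $k$ in a log-concave vector satisfies $\|P\|_{L_p}\le C_kp^k\|P\|_{L_2}$ for $p\ge2$ [22].

**(F3)** Let $W$ be a random $d_1\times d_2$ matrix with $\|w^\top Ww'\|_{L_p}\le sp^m$ for all unit $w,w'$ and $p\ge2$. Suppose $M\ge\min(d_1,d_2)$ and $\ell\ge2+\log(M(d_1+d_2))$. With probability at least $1-e^{-\ell}$, the average of $M$ independent copies is within

$$
C_m\,s\,\ell^{m+1}\sqrt{(d_1+d_2)/M}
$$

of $\mathbb EW$ in operator norm.

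To obtain (F3), use the matrix Rosenthal inequality [23, Theorem A.1], after symmetrization and dilation. It bounds the $L_\ell$ norm of the centered sum by $C\sqrt{\ell Mv}+C\ell\,\|\max_i\|W_i\|\|_{L_\ell}$, where $v=\max(\|\mathbb EWW^\top\|,\|\mathbb EW^\top W\|)$. Here $v\le4^ms^2(d_1+d_2)$, and the norm of the maximum is at most $es\ell^m\sqrt{d_1d_2}$. Markov's inequality finishes the argument.

**The estimator.** Put

$$
\Phi(z_1,\dots,z_k)=\sum_{I\subseteq[k]}\binom k{|I|}^{-1}\prod_{i\in I}(1-z_i).
$$

Define symmetric tensors $K_j(x_0,\dots,x_k)$, which are explicit polynomials of degree $j$, by

$$
e^{\langle s,x_0\rangle}\,\Phi\big(e^{\langle s,x_1\rangle},\dots,e^{\langle s,x_k\rangle}\big)=\sum_{j\ge0}\frac{\langle K_j,s^{\otimes j}\rangle}{j!}.\tag{1}
$$

We also view a tensor of order $j$ as a $d\times d^{j-1}$ matrix.

Fix an integer $\ell$. Whiten all covariates by the sample second-moment matrix of half the unlabeled points. Divide the remaining data equally among $\ell$ rounds, and within each round into the disjoint batches used below. Start at $\theta=0$. In each round:

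1. **Stratify.** Let $R(x)=f(x)-x^\top\theta$. Take as cut points the values of $R$ at $\ell$ fresh unlabeled points.
2. **Compute stratum moments.** For each cut point $y$ and each $1\le j\le k$, average $\mathbf 1\{R(x_0)\le y\}K_j(x_0,\dots,x_k)$ over disjoint groups of $k+1$ unlabeled points. Two batches give independent averages $\hat T,\hat T'$.
3. **Compute pilots.** If $k\ge3$, average $X(Y-X^\top\theta)$ over $k-2$ labeled batches to obtain $v_1,\dots,v_{k-2}$.
4. **Extract directions.** For each $(y,j)$ form $\hat T\hat T'^\top$ and, if $j\ge3$, the matrix $\hat T(\cdot,\cdot,v_1,\dots,v_{j-2})$. Let $V$ be the span of the leading $\min(\ell,d)$ left singular vectors of all these matrices.
5. **Refit.** On another labeled batch, regress $Y-X^\top\theta$ on $X$ by least squares with coefficient restricted to $V$. Add the result to $\theta$.

Return the last iterate $\hat\theta$ in the original coordinates. For fixed $k$, this takes polynomially many arithmetic operations and singular value decompositions. It uses neither $t$ nor the law of $X$.

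## 4 Finite Sample Bound with an Unknown Stratum

**Theorem 1 (Polynomial-time error bound).** *Suppose that:*

- **A1. Linear model:** *The samples are independent and i.i.d., with the same covariate law, and $\|\theta^*\|_\Sigma\le\rho$.*
- **A2. Design:** *$X$ is centered and log-concave, with $\Sigma\succ0$.*
- **A3. Noise:** *$\mathbb E[e^{s\varepsilon}\mid X]\le e^{s^2\sigma^2/2}$ for all real $s$, where $\sigma>0$.*
- **A4. Local accuracy:** *$\mathbb P(|r(X)|\le t)\ge\alpha$, where $\alpha\in(0,1)$.*

*Let $\mathcal M=\mathcal L$, or $\mathcal M=\mathcal G$ if $X$ is Gaussian, and let $k$ satisfy $\alpha>\alpha_k(\mathcal M)$. There are constants $C,C_0,C_1$, depending only on $(\alpha,k,\mathcal M)$, for which the following holds. For $\delta\in(0,1)$, set*

$$
L=2+\log\frac{dnN(1+\rho/\sigma)}\delta,\qquad \ell=\lceil C_0L^{2k+1}\rceil,\qquad A=L^{C_1}.
$$

*Assume $N\ge Ad$. Put $d_{\rm eff}=1$ if $N\ge Ad^{k/2}$. Otherwise $k\ge3$, and we put $d_{\rm eff}=\max\{1,d(d/N)^{1/(k-2)}\}$. If $n\ge Ad_{\rm eff}$, then with probability at least $1-\delta$,*

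$$
\|\hat\theta-\theta^*\|_\Sigma^2\le Ct^2+2A\,\frac{\sigma^2d_{\rm eff}}n .
$$

*Proof.* We choose $C_0$ first and $C_1$ last. The constants $c,C$ and the exponents in $\ell^{O(1)}$ depend on neither. Write $\xi$ for any quantity of the form $\ell^{O(1)}A^{-1/2}$. Taking $C_1$ large makes each such quantity smaller than any prescribed power of $1/\ell$.

We use at most $C\ell^2d^k$ events, each with conditional failure probability at most $e^{-c\ell}$. For large $C_0$, their total failure probability is at most $\delta$.

By (F2) and (F3), the whitened covariance satisfies $\|\Sigma-I\|\le\xi$. We work in these coordinates, which preserves the assumptions and the loss.

**Step 1: A variance bound for the kernels.** Define the Appell tensors of $X$ by

$$
\frac{e^{\langle s,x\rangle}}{m(s)}=\sum_{j\ge0}\frac{\langle H_j(x),s^{\otimes j}\rangle}{j!},\qquad m(s)=\mathbb Ee^{\langle s,X\rangle}.
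$$

For $j\ge1$ we have $\mathbb EH_j(X)=0$. For symmetric $S$ we also have $\partial_a\langle H_j,S\rangle=j\langle H_{j-1},S(e_a,\cdot)\rangle$. Applying (F1) repeatedly gives

$$
\mathbb E\langle H_j(X),S\rangle^2\le(CL)^j(j!)^2\|S\|_F^2.\tag{2}
$$

Symmetrization extends this to all $S$.

The tensors $H_j$ depend on the unknown law. To relate them to $K_j$, consider the polynomial $m\Phi(mz_1,\dots,mz_k)-\Phi(z_1,\dots,z_k)$. It is symmetric and affine in each $z_i$, so it equals

$$
\sum_{q=0}^kc_q(m)\binom kq^{-1}\sum_{|I|=q}\prod_{i\in I}(z_i-1)
$$

for some polynomials $c_q$. Setting every $z_i=z$ and summing a geometric series gives

$$
\sum_qc_q(m)(z-1)^q=\frac{(1-z)^{k+1}-(1-mz)^{k+1}}z .
$$

The right side vanishes to order $k+1$ at $(m,z)=(1,1)$. Hence $(m-1)^{k+1-q}$ divides $c_q$.

Now substitute $m=m(s)$ and $z_i=e^{\langle s,x_i\rangle}/m(s)$. It follows that (1) agrees with $z_0\Phi(z_1,\dots,z_k)$ through degree $k$ in $s$. Thus, for $j\le k$, the kernel $K_j$ is a fixed linear combination of symmetrized products $H_{j_0}(x_0)\otimes\cdots\otimes H_{j_k}(x_k)$ with $\sum j_i=j$.

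For independent arguments, $\mathbb Ez_i=1$, and the second-moment operator of such a product is the tensor product of those of its factors. By (2),

$$
\mathbb E[K_j\mid x_0]=H_j(x_0),\qquad \|\langle K_j,S\rangle\|_{L_2}\le CL^{k/2}\|S\|_F.\tag{3}
$$

**Step 2: Concentration of the stratum moments.** Condition on earlier rounds and on a cut point $y$. Both $\hat T$ and $\hat T'$ have mean

$$
T_j=\mathbb E[\mathbf 1\{R(X)\le y\}H_j(X)].
$$

By (3) and Cauchy–Schwarz, $\|T_j\|_F\le CL^{k/2}$, whatever $f$ is. For a fixed $B\in\mathbb R^{q\times d^{j-1}}$ with $q\le d^k$, (3), (F2) and (F3) give

$$
\|(\hat T-T_j)B^\top\|\le\ell^{O(1)}\|B\|\sqrt{(d+q)/N}.\tag{4}
$$

**Step 3: Some stratum is informative.** Put

$$
\Delta=\theta^*-\theta,\qquad\omega=\|\Delta\|_\Sigma,\qquad\omega_0^2=t^2/\tau^2+A\sigma^2d_{\rm eff}/n,
$$

with $\tau$ from Lemma 1. In this step and the next, assume $\omega\ge\omega_0$.

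Let $u=\Delta/\omega$ and $Z=u^\top X$. Then $\mathrm{law}(Z)\in\mathcal M$, $\|u\|\le2$, and $R(X)/\omega=Z+r(X)/\omega$. Lemma 1 gives $i\le k$ and $y^*$ with $|\mathrm{Cov}(Z^i,\mathbf 1\{R\le y^*\})|\ge c$.

By Cauchy–Schwarz, $\mathbb P(R\le y^*)\ge\eta$ for every sufficiently small constant $\eta$. The quantile transform shows that a random cut point $y$ satisfies $y\le y^*$ and $\mathbb P(y<R\le y^*)\le\eta$ with probability at least $\eta$. Such a replacement changes the covariance by at most $C\sqrt\eta$. Except with probability $e^{-\eta\ell}$, some cut point therefore has covariance at least $c/2$ in absolute value.

For this cut point, the definition of $H_j$ gives

$$
\mathrm{Cov}(Z^i,\mathbf 1\{R\le y\})=\sum_{j=1}^i\binom ij\mathbb E[Z^{i-j}]\,\langle T_j,u^{\otimes j}\rangle .
$$

The moments of $Z$ are bounded. After decreasing $c$, we obtain $|\langle T_j,u^{\otimes j}\rangle|\ge c$ for some $j\le k$. Fix this $j$ and write $T=T_j$.

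**Step 4: The subspace captures part of the error.** We show that one of the computed matrices $\hat M$ satisfies, for some $M$,

$$
\|\hat M-M\|\le\xi,\qquad\|M\|_F\le CL^k,\qquad|u^\top Mu|\ge c.\tag{5}
$$

*(a) Suppose $j\le2$ or $N\ge Ad^{k/2}$.* Take $M=TT^\top$ and $\hat M=\hat T\hat T'^\top$. The last two claims in (5) follow from Steps 2 and 3. For the first, write

$$
\hat M-M=(\hat T-T)\hat T'^\top+T(\hat T'-T)^\top .
$$

Apply (4) to $\hat T'$ with $B=I$ and with $B=T$. Then apply it to $\hat T$, conditionally, with $B=\hat T'$. This gives

$$
\|\hat M-M\|\le\ell^{O(1)}\big(\sqrt{d/N}+d^{j/2}/N\big)\le\xi .
$$

*(b) Suppose $j\ge3$ and $N<Ad^{k/2}$.* Rescale the pilots to $\bar v_i=v_i/\omega$, which does not change singular vectors. Take

$$
M=T(\cdot,\cdot,u,\dots,u),\qquad\hat M=\hat T(\cdot,\cdot,\bar v_1,\dots,\bar v_{j-2}).
$$

Again only the first claim in (5) needs proof. Each $\bar v_i$ has mean $\Sigma u$. For fixed $w$, (F3) gives

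$$
|\langle w,\bar v_i-\Sigma u\rangle|\le\ell^{O(1)}\nu\|w\|,\qquad\nu:=\frac{\sigma+\omega}{\omega\sqrt n}\le\frac2{\sqrt{Ad_{\rm eff}}}.
$$

Apply this to each fiber of a fixed tensor $S$ of order at most $k$, and to the coordinate vectors. Since $\|\Sigma u-u\|\le\xi$, we obtain

$$
\|S(\cdot,\dots,\cdot,\bar v_i-u)\|_F\le\xi\|S\|_F,\qquad\|\bar v_i\|\le\ell^{O(1)}(1+\nu\sqrt d).
$$

So a pilot acts like $u$ on a fixed tensor, even when it is far from $u$ in norm. The pilots are independent, and we may replace them one at a time to get $\|T(\cdot,\cdot,\bar v_1,\dots,\bar v_{j-2})-M\|_F\le\xi$.

For the sampling error, use (4) with $B=I\otimes\bar v_1^\top\otimes\cdots\otimes\bar v_{j-2}^\top$. Since $\nu^2d\le4A^{-1}(N/d)^{1/(k-2)}$, this error is at most

$$
\ell^{O(1)}(1+\nu\sqrt d)^{k-2}\sqrt{d/N}\le\xi .
$$

This proves (5).

Let $P$ project onto the selected singular vectors of $\hat M$. By Weyl's inequality, $\|(I-P)\hat M\|\le CL^k/\sqrt\ell+\xi$. Hence

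$$
c\le|u^\top Mu|\le CL^k\|Pu\|+CL^k/\sqrt\ell+\xi .
$$

For large $C_0$ this gives $\|Pu\|\ge cL^{-k}$. Since $\|\Sigma-I\|\le\xi$,

$$
\mathrm{dist}_\Sigma(\Delta,V)^2\le(1-\kappa)\omega^2,\qquad\kappa=cL^{-2k}.\tag{6}
$$

**Step 5: Combining the rounds.** Now allow any $\omega$. Let $v^*$ be the $\Sigma$-projection of $\Delta$ onto $V$, and let $b=\|\Delta-v^*\|_\Sigma\le\omega$. Use a $\Sigma$-orthonormal basis of $V$, whose dimension is at most $2k\ell^2$.

By (F3), the Gram matrix of the refit is at least $I/2$. Its score at $v^*$ has mean zero, and (F3) bounds its norm by $\ell^{O(1)}(\sigma+b)/\sqrt n$. By Pythagoras, the next error satisfies

$$
\omega_+^2\le b^2+\ell^{O(1)}(\sigma^2+b^2)/n.\tag{7}
$$

The last term is at most $\xi(\omega_0^2+\omega^2)$. Using (6) when $\omega\ge\omega_0$, we get in all cases

$$
\omega_+^2\le\max\{(1-\kappa/2)\omega^2,\ 2\omega_0^2\}.
$$

For large $C_0$ we have $e^{-\kappa\ell/2}\rho^2\le\sigma^2/n\le\omega_0^2$. The squared error after $\ell$ rounds is therefore at most $2\omega_0^2$. $\square$

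## 5 A Matching Low-Degree Lower Bound

Say that an estimator has *degree $D$* if each coordinate is a polynomial of degree at most $D$ in all covariates and labels. Its coefficients may be arbitrary functions of all $n+N$ predictions.

**Theorem 2 (Low-degree lower bound).** *Let $X\sim N(0,I_d)$ and $\varepsilon\sim N(0,\sigma^2)$ be independent. Let $k\ge3$ and $0<\alpha<\alpha_{k-1}(\mathcal G)$. There is $C_2=C_2(\alpha,k)$ for which the following holds. Suppose $t>0$, $D\ge2$, and*

$$
\max(n,d)\le N\le D^{-C_2}d^{k/2}.
$$

*For every estimator of degree $D$, there are $\theta^*$ with $\|\theta^*\|\le\sigma$ and a deterministic predictor satisfying A4 such that*

$$
\mathbb E\|\hat\theta-\theta^*\|^2\ge D^{-C_2}\sigma^2\min\Big\{1,\ \frac{d\,(d/N)^{1/(k-2)}}n\Big\}.
$$

*Proof.* Rescale so that $\sigma=1$.

**Step 1: A scalar predictor.** Choose $\eta>0$ and a pair $(Z,F)$, admissible for $\alpha_{k-1}(\mathcal G)$, with $\mathbb P(F=Z)\ge\alpha+4\eta$. Put $Q=(D+1)/\eta$.

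For any $\tau>0$ we construct a finitely valued function $g$ with $\mathbb P(|g(Z)-Z|\le\tau)\ge\alpha$, such that each conditional law $\pi$ of $Z$ given $g(Z)$ satisfies:

- **(i)** its first $k-1$ moments are Gaussian;
- **(ii)** $(\mathbb E_\pi p)^2\le Q\,\mathbb E_\gamma p^2$ whenever $\deg p\le D$;
- **(iii)** $\mathbb E_\pi p^2\ge\eta\,\mathbb E_\gamma p^2$ whenever $\deg p\le D$.

The variable $\sum_{i=0}^D\mathbb E[h_i(Z)\mid F]^2$ has mean at most $D+1$. So with probability at least $1-2\eta$, it is at most $Q$ and $F$ lies in a suitable bounded interval. On this event, round $F$ to the grid $\tau\mathbb Z$. Off this event, output one additional real value $*$. Also output $*$ whenever an independent coin of probability $\eta$ succeeds.

Property (i) is preserved. Property (ii) holds at grid values by Jensen's inequality. It holds at $*$ because that value has probability at least $\eta$.

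Next, with probability $\eta$, replace the output by an independent copy of itself. Each $\pi$ becomes $(1-\eta)\pi+\eta\gamma$, which gives (iii) and preserves (i) and (ii). The total loss in the probability of accuracy is at most $4\eta$.

Finally, use the Dvoretzky–Wald–Wolfowitz theorem [24]. On an atomless space, a randomized choice among finitely many values can be made deterministic while preserving, for each value, the integrals of finitely many given integrable functions. Apply it to the powers $z^i$, $0\le i\le\max(2D,k)$, and to the indicators $\mathbf 1\{|z-y|\le\tau\}$ for the possible outputs $y$. This produces $g$.

Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. For $a\in(0,1]$ chosen below, take $\tau=t/a$ and

$$
\theta^*=au,\qquad f(x)=a\,g(u^\top x).
$$

Then A4 holds for every $u$. The predictions are independent of $u$, and we condition on them from now on. Let $W$ list all covariate entries and labels.

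**Step 2: Lower-bounding the norm of a polynomial.** Consider the inequality

$$
\mathbb Ep^2\ge\sum_{q\ge0}\frac{\vartheta^{2q}}{q!}\|\mathbb E\nabla^qp\|_F^2=\sum_\beta\frac{\vartheta^{2|\beta|}}{\beta!}(\mathbb E\partial^\beta p)^2\qquad(\deg p\le D).\tag{8}
$$

For $\gamma$, it holds for every $\vartheta\le1$ by Parseval's identity.

For $\pi$, put $p_0=p-\mathbb E_\pi p$. The Hermite expansion gives $\mathbb E_\gamma(p^{(q)})^2\le D^q\mathbb E_\gamma p_0^2$ for $q\ge1$. By (ii) and (iii), the terms with $q\ge1$ in (8) sum to at most

$$
(Q/\eta)\big(e^{\vartheta^2D}-1\big)\mathrm{Var}_\pi p .
$$

Thus (8) holds for $\pi$ with $\vartheta^2=\eta/(2DQ)$.

The inequality survives three operations:

- It passes to product measures, by applying it one coordinate at a time.
- It passes through a linear map with smallest singular value at least $1/2$, with $\vartheta$ halved, by the chain rule.
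- It passes to mixtures, by Jensen's inequality.

Given $u$, the vector $W$ is obtained from independent coordinates with laws of type $\pi$ or $\gamma$ by rotations and the maps $(z,\varepsilon)\mapsto(z,az+\varepsilon)$. These maps have smallest singular value at least $1/2$. Hence $W$ satisfies (8) with some $\vartheta\ge D^{-C}$.

Let $\kappa_q$ be the tensor of joint cumulants $\kappa(u_1,W_{i_1},\dots,W_{i_q})$. Since $\mathbb Eu_1=0$,

$$
\mathbb E[u_1e^{\langle s,W\rangle}]=\mathbb E[e^{\langle s,W\rangle}]\sum_{q\ge1}\frac{\langle\kappa_q,s^{\otimes q}\rangle}{q!}.
$$

Comparing coefficients gives $\mathbb E[u_1p(W)]=\sum_{q=1}^D\langle\kappa_q,\mathbb E\nabla^qp\rangle/q!$. By (8) and Cauchy–Schwarz,

$$
(\mathbb E[u_1p])^2\le\mathbb Ep^2\sum_{q=1}^DD^{Cq}\|\kappa_q\|_F^2.\tag{9}
$$

**Step 3: The structure of the cumulants.** Given $u$, the observations are independent. By (i), a labeled observation has cumulant generating function

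$$
\frac{\|s\|^2+(1+a^2)y^2}2+ay\langle s,u\rangle+\sum_{i\ge k}\frac{c_i}{i!}\big(\langle s,u\rangle+ay\big)^i,
$$

where $c_i$ are the cumulants of its law $\pi$. For an unlabeled observation, set $y=0$. Property (ii) and the moment–cumulant formula give $|c_i|\le D^{Ci}$ for $i\le D$.

The law of total cumulance writes an entry of $\kappa_q$ as a sum over partitions of its $q$ positions. Each term is the joint cumulant of $u_1$ and the conditional cumulants of the blocks. A block whose conditional cumulant is constant makes the term vanish.

In a nonzero term, therefore, each block belongs to a single observation. It contains $j\ge1$ covariate entries and $l$ copies of the label, with $l\ge1$ or $j\ge k$. Its conditional cumulant is $a^l$ times the product of the corresponding $j$ coordinates of $u$, times a coefficient of size at most $D^{C(j+l)}$.

Suppose a term has $b$ blocks, $h$ covariate entries in total, and $v$ distinct coordinate indices other than $1$. If it is nonzero, then

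$$
2v\le h,\qquad v\le h-b.\tag{10}
$$

The first inequality holds because sign symmetry forces each of those $v$ indices to occur an even number of times. For the second, a joint cumulant vanishes when its arguments split into two independent groups. The blocks must therefore connect all $v+1$ indices, which requires $v\le\sum_{\rm blocks}(j-1)$.

By the moment–cumulant formula, such a term has size at most $D^{Cq}d^{-(h+1)/2}\prod_{\rm blocks}a^l$.

**Step 4: Counting.** Call a *pattern* the choice of the partition, the label positions, and the equalities among the coordinate indices and $1$. There are at most $D^{Cq}$ patterns. Given a pattern, there are at most $d^v$ choices of coordinates. Each block has at most $n$ choices of observation if $l\ge1$, and at most $2N$ otherwise. Cauchy–Schwarz over partitions gives

$$
\|\kappa_q\|_F^2\le\frac{D^{Cq}}d\max_{\rm patterns}\ d^{v-h}\prod_{\text{blocks with }l\ge1}na^{2l}\prod_{\text{blocks with }l=0}2N,\tag{11}
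$$

where the maximum is over patterns of nonzero terms.

Let $\zeta=D^{-C'}$ for a large constant $C'$, and choose

$$
\mu=\zeta^3(d/N)^{1/(k-2)},\qquad a^2=\min\{\zeta,\ \zeta^2\mu d/n\}.
$$

For large $C_2$, the assumptions on $N$ give $d^{-1/2}\le\mu\le\zeta$. By (10),

$$
d^{v-h}=\mu^{-2v}(d\mu^2)^vd^{-h}\le\mu^{-h}(d\mu^2)^{h-b}d^{-h}=\prod_{\rm blocks}\frac{\mu^{j-2}}d .
$$

A block containing a label now contributes

$$
\frac{na^2}{\mu d}\,a^{2(l-1)}\mu^{j-1}\le\zeta^{j+l}.
$$

Any other block contributes $2\zeta^{3(k-2)}\mu^{j-k}\le2\zeta^j$, since $k\ge3$. The maximum in (11) is thus at most $(2\zeta)^q$.

**Step 5: Conclusion.** For large $C'$, (9) becomes $(\mathbb E[u_1p])^2\le\mathbb Ep^2/(2d)$. Since $\mathbb Eu_1^2=1/d$, this implies $\mathbb E(p-u_1)^2\ge1/(2d)$.

The same holds for every coordinate and every value of the predictions. The risk averaged over $u$ is therefore at least $a^2/2$, and so is the risk at some $u$. Finally, $a^2\ge\zeta^5\min\{1,d(d/N)^{1/(k-2)}/n\}$. $\square$

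## 6 The Value of Stratification

### 6.1 Size of the exponent

**Proposition 3.** *There are universal $c,C>0$ such that $c/\sqrt j\le\alpha_j(\mathcal G)\le C/\sqrt j$ for all $j\ge1$. Moreover, $\alpha_1(\mathcal G)<0.77$ and $\alpha_3(\mathcal G)>0.34$.*

*Proof.* **Upper bound.** Suppose $\pi$ has the first $2m$ Gaussian moments. Taylor's theorem shows that its characteristic function satisfies

$$
|\hat\pi(s)-e^{-s^2/2}|\le2(s^2/2)^m/m!\le2^{1-m}\qquad\text{for }|s|\le S:=\sqrt{m/e}.
$$

By positivity of the Fejér kernel, each atom of $\pi$ has mass at most

$$
\frac1S\int_{-S}^S\Big(1-\frac{|s|}S\Big)|\hat\pi(s)|\,ds\le\frac{\sqrt{2\pi}}S+2^{1-m}.
$$

Apply this to the law of $Z$ given $F$.

**Lower bound.** We start from a periodic construction, as in [25], and correct its moments. Let $b=5\sqrt j$ and $w=2\pi/b$. Let $U\in[-w/2,w/2)$ equal $Z$ modulo $w$. Write $p$ for its density and $\lambda_i(y)=\mathbb E[h_i(Z)\mid U=y]$.

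Poisson summation gives $wp(y)\ge1/2$ and, for $1\le i\le j$,

$$
|wp(y)\lambda_i(y)|\le\sum_{m\ne0}\frac{|mb|^ie^{-m^2b^2/2}}{\sqrt{i!}}\le4\cdot2^{j/2}e^{-b^2/4}.
$$

Here we used $x^i/\sqrt{i!}\le2^{i/2}e^{x^2/4}$. Hence $|\lambda_i(y)|\le1/(j3^j)$.

Gaussian hypercontractivity and Hölder's inequality give $\|P\|_{L_2}\le3^j\|P\|_{L_1}$ when $\deg P\le j$. By Hahn–Banach, there are functions $q_i$ with $|q_i|\le3^j$ and $\mathbb E_\gamma[q_ih_l]=\mathbf 1\{i=l\}$ for $0\le l\le j$. Consequently,

$$
p(y)\Big(1-\sum_{i=1}^j\lambda_i(y)q_i(z)\Big)\,\gamma(dz)\,dy
$$

is a probability law. Its marginals are $\gamma$ and $p$, because $\mathbb E\lambda_i(U)=\mathbb E_\gamma q_i=0$. Its conditional Hermite moments are $-\lambda_i(y)$. Mixing it equally with the law of $(Z,U)$ gives an admissible pair with $\mathbb P(F=Z)\ge\mathbb P(|Z|<w/2)/2\ge c/\sqrt j$.

**Numerical bounds.** If $\mathbb E[Z\mid F]=0$, then $\mathbb E[Z\,\mathrm{sign}F]=0$, so $\mathbb E[|Z|;F=Z]\le\mathbb E|Z|/2$. This forces $\mathbb P(F=Z)\le\mathbb P(|Z|\le\sqrt{2\log2})<0.77$. The same constant is the threshold for $\ell_1$ decoding in [26].

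For $\alpha_3$, let $F=\pm Z$ with a random sign when $|Z|<1$. Otherwise draw $F$ independently from the law proportional to $(1-y^2)_+\gamma(dy)$. Odd conditional moments vanish by symmetry, and the two contributions to $\mathbb E[Z^2-1\mid F]$ cancel. Here $\mathbb P(F=Z)=\mathbb P(|Z|<1)/2>0.34$. $\square$

### 6.2 A supplied stratum, or unlimited computation

The following benchmark uses the standard list-decoding argument [8, 9].

**Proposition 4.** *Assume A1–A4, with $\alpha$ and $t$ known. For some $C=C(\alpha)$, if $N\ge C(d+\log(1/\delta))$ and $n\ge L^C$, there is an estimator satisfying*

$$
\|\hat\theta-\theta^*\|_\Sigma^2\le Ct^2+L^C\sigma^2/n
$$

*with probability at least $1-\delta$. This bound is attainable in polynomial time if we are given a partition having a cell of probability at least $\alpha$ on which $|r|\le t$.*

*Proof.* Put $m=\lceil4/\alpha\rceil$ and $G_\theta=\{x:|f(x)-x^\top\theta|\le t\}$. These sets and their pairwise intersections have VC dimension $O(d)$. With probability at least $1-\delta/2$, their empirical probabilities on the unlabeled sample are all accurate to within $1/(2m^2)$. We may require the same of the accurate cell, if there is one.

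Choose a maximal family of sets $G_\theta$ with empirical mass at least $\alpha/2$ and pairwise empirical overlap at most $1/m^2$. By Bonferroni's inequality it has fewer than $m$ members. By maximality, some member overlaps $G_{\theta^*}$ with true probability at least $1/(2m^2)$.

A log-concave density of variance one is bounded by one, so $\mathbb P(G_\theta\cap G_{\theta^*})\le4t/\|\theta-\theta^*\|_\Sigma$ for $\theta\ne\theta^*$. The family therefore contains a parameter within $8m^2t$ of $\theta^*$. Regress the labels on the span of its parameters and argue as in (7).

Given a partition, replace the search by linear programs. In each cell of empirical mass at least $\alpha/2$, seek $\theta$ with $|f(x)-x^\top\theta|\le t$ at every unlabeled point. This gives at most $2/\alpha$ candidates, and the accurate cell supplies one with the required overlap. $\square$

### 6.3 Comparison with stratified PPI

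Take a Gaussian design and $\alpha_k(\mathcal G)<\alpha<\alpha_{k-1}(\mathcal G)$ with $k\ge3$. By Proposition 3, this covers all but countably many $\alpha\le0.34$, and $k\asymp\alpha^{-2}$. For small $t$ and $d_{\rm eff}\lesssim n\le N$, the squared errors are $\sigma^2d_{\rm eff}/n$ up to logarithms:

| Setting | $d_{\rm eff}$ |
|---|---|
| Least squares, or the PPI bounds of [1] | $d$ |
| Unknown stratum, polynomial time, $d\lesssim N\ll d^{k/2}$ | $d(d/N)^{1/(k-2)}$ |
| Unknown stratum, polynomial time, $N\gtrsim d^{k/2}$ | $1$ |
| Supplied stratum or unlimited computation, $N\gtrsim d$ | $1$ |

Theorem 2 with polylogarithmic $D$ matches the second row. To compare expected risks in its setting, take $\delta$ polynomially small in Theorem 1 and project onto the parameter ball.

The term $t^2$ cannot be removed. The predictor $f=0$ satisfies A4 whenever $\|\theta^*\|_\Sigma\le t\sqrt{1-\alpha}$. For $\rho\ge t$, the classical Gaussian minimax bound on that ball is of order $\min(t^2,\sigma^2d/n)$.

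These results concern point estimation under a correct linear model and fixed $\alpha$, with constants that come from compactness. The estimator of Theorem 1 is not itself a low-degree polynomial, and its optimality among all efficient algorithms remains conjectural. Lattice methods beat low-degree bounds in some noiseless problems [27], so Theorem 2 is most persuasive when $t/\sigma$ is at least inverse polynomial in $d$.
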